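\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\def\A{\mathcal{A}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\DeclareMathOperator{\src}{src}

\begin{document}

\title{Divide-and-Conquer Implementations Of\\ Nearly Symmetric FSAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pritchard showed that a finite-state automaton (FSA) which gives the same
output on all orderings of each input can be evaluated by
divide-and-conquer with no additional states. We ask what happens when only
most orderings agree. Call an automaton \emph{nearly symmetric} if, for a
fixed $\gamma>0$, every nonempty input has a \emph{consensus} output that
appears with probability at least $\frac12+\gamma$ when the input is read in
uniformly random order. We prove that the consensus of an $n$-state nearly
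symmetric automaton, deterministic or probabilistic, can be computed exactly
by a divide-and-conquer automaton with $2^{\mathrm{poly}(n,1/\gamma)}$
states, whatever the size of the alphabet. Over large alphabets
$2^{n^{2-o(1)}}$ states can be necessary, even for a deterministic automaton
on which $99\%$ of the orderings of each input agree. This exceeds both the
$n^n$ states of functional composition and Rabin's $2^{O(n)}$ bound for
determinizing a bounded-error probabilistic automaton.
\end{abstract}

\section{Introduction}
A finite-state automaton (FSA) placed at a node of a network has to read its
neighbours in some order, although that order may have no meaning. For this
reason the network model of Pritchard and Vempala~\cite{PV06} uses
\emph{symmetric} automata, whose output depends only on the multiset of
symbols read. Pritchard~\cite{Pri10} proved that a symmetric FSA with $n$
states can be replaced by a \emph{divide-and-conquer automaton} (DCA) with
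at most $n$ states. A general FSA can be handled by functional
composition~\cite{LF80}, which uses $n^n$ states, and he showed that this
many can be necessary. Feldman et al.~\cite{FM+08} independently obtained a
divide-and-conquer simulation of symmetric streaming algorithms.

These simulations of symmetric machines use the agreement of \emph{all}
orderings. Suppose instead that a node reads its neighbours in random order,
and that for every input some answer appears at least, say, nine times out
of ten. This answer, which we call the \emph{consensus}, is a symmetric
function of the input. Can a DCA compute it exactly, and with how many
states? Functional composition does not answer the question, since it
reproduces the automaton's mistakes. It is not even clear that finitely many
states suffice.

Here is a small example. There are $k$ address symbols and $k$ data symbols.
An input is good if it contains at least nine addresses, all equal to the
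same $i$, together with the $i$th data symbol. An FSA with $O(k)$ states can
wait for the first address and then watch for the matching data symbol. It
errs only when that symbol precedes all of the addresses, which has
probability at most $1/10$. An automaton that never errs needs $2^k$ states,
because the data might come first.

The closest earlier result is Rabin's theorem~\cite{Rab63}: a probabilistic
automaton with $n$ states and bounded error recognizes a regular language,
which has an FSA with $2^{O(n)}$ states. Freivalds~\cite{Fre82} and
Ambainis~\cite{Amb96} proved superpolynomial lower bounds for that
conversion. Rabin's argument compares the distributions of the state after
two prefixes. It does not apply to our question, since a given part of a
shuffled input is almost never a prefix. Random order has been studied
extensively for streaming algorithms~\cite{MP80, GM09}. It permits
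constant-space graph property testing~\cite{MMPS17}, can serve as a source of
random bits~\cite{BVWY18}, and gives exponential savings on particular
problems; see~\cite{Vor26} for a recent account. We know of no earlier
theorem limiting its power for arbitrary finite automata. The conversion of
turnstile algorithms into linear sketches~\cite{LNW14} assumes bounded error
on every order, and the out-of-order model of~\cite{ALP26} supplies each
symbol together with its position.

Our main result (Theorem~\ref{thm:main}) is a random-order version of
Rabin's theorem. If every input has a consensus, with a fixed margin above
probability $\frac12$, then a DCA with $2^{n^{O(1)}}$ states computes the
consensus. The automaton may be probabilistic, and the bound does not depend
on the alphabet. This last point takes work: an FSA can have $n^n$ different
symbols, so keeping even one bit per symbol would use doubly exponentially
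many states. We also show (Theorem~\ref{thm:lower}) that Rabin's bound itself
fails in random order, as $2^{n^{2-o(1)}}$ states can be necessary over large
alphabets. Thus for a fixed margin below $\frac12$, the intermediate results
of divide-and-conquer need $n^{\Theta(1)}$ bits in the worst case, compared
with $\log n$ bits for a symmetric FSA. We do not determine the exponent; our
bounds place it between $2$ and $20$.

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$, and $[k]$ denotes $\{1,\dotsc,k\}$.

\begin{defn}[PFA, FSA]
A \emph{probabilistic finite automaton (PFA)} is a tuple
$\A=(\Sigma,Q,q_0,\{M_\sigma\}_{\sigma\in\Sigma},O,\beta)$. The alphabet
$\Sigma$, the state space $Q$ and the output set $O$ are finite, $q_0\in Q$,
each $M_\sigma$ is a stochastic $Q\times Q$ matrix, and $\beta:Q\to O$. The
automaton starts at $q_0$, moves from $q$ to $q'$ with probability
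$M_\sigma(q,q')$ on reading $\sigma$, and outputs $\beta$ of its last state.
It is an \emph{FSA} if all matrix entries are $0$ or $1$.
\end{defn}

A \emph{transition} is any pair $e=(q,q')$ of states. We write $\src(e)=q$
and $M_\sigma(e)=M_\sigma(q,q')$.

\begin{defn}[DCA \cite{Pri10}]
Consider a tuple $(\Sigma,Q',\alpha,c,O,\beta')$ with $Q'$ finite,
$\alpha:\Sigma\to Q'$, $c:Q'\times Q'\to Q'$ and $\beta':Q'\to O$. For a
nonempty string $w=w_1\dotsb w_m$, let $\chi(w)$ be the set of values
obtained by combining $\alpha(w_1),\dotsc,\alpha(w_m)$ with $c$ under all
possible bracketings. The tuple is a \emph{DCA} if $\beta'$ is constant on
each $\chi(w)$. That constant is its output on $w$.
\end{defn}

We regard a multiset of symbols as a vector $x\in\N^\Sigma$ of size
$|x|=\sum_\sigma x_\sigma$, and write $x+ja$ for the result of adding $j$
copies of the symbol $a$. A DCA \emph{computes} a function $F$ on nonempty
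multisets if it outputs $F(x)$ on every ordering of every nonempty $x$.

\begin{defn}[Shuffled computation]
Represent a nonempty multiset $x$ by $m=|x|$ distinct \emph{tokens}, of
which $x_\sigma$ carry the symbol $\sigma$. Arrange them in a uniformly random
order $y_1,\dotsc,y_m$ and let $\A$ read them. The resulting sequence
$q_0,\dotsc,q_m$ is the \emph{run}, and token $y_t$ \emph{takes} the
transition $(q_{t-1},q_t)$ at step $t$. We write $\Pr_x$ and $\E_x$ for
probability and expectation in this experiment.
\end{defn}

An \emph{outcome} consists of an order and a run. Writing $M_y$ for the
matrix of the symbol on token $y$, its probability is
\begin{equation}\label{eq:outcome}
\frac1{m!}\prod_{t=1}^m M_{y_t}(q_{t-1},q_t).
\end{equation}

\begin{defn}[Near symmetry]
Let $0<\gamma\le\frac12$. A PFA is \emph{nearly symmetric with margin
$\gamma$} if for every nonempty multiset $x$ there is an $F(x)\in O$ with
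$\Pr_x[\text{output}=F(x)]\ge\frac12+\gamma$. The function $F$ is its
\emph{consensus}.
\end{defn}

An FSA has margin $\frac12$ exactly when it is symmetric, so the known result
reads as follows.

\begin{thm}[\cite{Pri10}]
The consensus of an $n$-state FSA with margin $\frac12$ is computed by a DCA
with at most $n$ states.
\end{thm}

We prove the following two theorems. The implied constants in both are
absolute.

\begin{thm}\label{thm:main}
Let $\A$ be an $n$-state PFA over $\Sigma$ that is nearly symmetric with
margin $\gamma$. Then its consensus is computed by a DCA whose number of
states is at most
$$\min\Bigl\{\,2^{O(n^{20}/\gamma^3)},\ \ (2n|\Sigma|/\gamma)^{O(n|\Sigma|)}\Bigr\}.$$
\end{thm}

\begin{thm}\label{thm:lower}
Let $0<\varepsilon<\frac12$. For all sufficiently large $n$ there is an FSA
with at most $n$ states and two outputs, over an alphabet depending on $n$,
that is nearly symmetric with margin $\frac12-\varepsilon$ and such that
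every DCA computing its consensus has at least $2^{n^2/(\log n)^{O(1)}}$
states. Over a two-symbol alphabet the same holds with the bound
$2^{n^{\Omega(1)}}$.
\end{thm}

A DCA can be run from left to right, so Theorem~\ref{thm:main} shows in
particular that the strings with a given consensus form a regular language.

Section~\ref{sec:inside} gives two ways to change an input without changing
its consensus. Section~\ref{sec:mainproof} deduces Theorem~\ref{thm:main}
from them, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.
Section~\ref{sec:ideas} discusses the hypotheses and what remains open.

\section{Looking Inside A Shuffled Run}\label{sec:inside}
In this section and the next, $\A$ is an $n$-state PFA with margin $\gamma$
and consensus $F$. As in Rabin's proof, the margin turns approximate
equalities into exact ones:
\begin{equation}\label{eq:round}
\max_{o\in O}\bigl|\Pr\nolimits_x[\text{output}=o]-\Pr\nolimits_{x'}[\text{output}=o]\bigr|\le\gamma
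\quad\Longrightarrow\quad F(x)=F(x').
\end{equation}
Indeed, $F(x)$ then has probability at least $\frac12$ under $x'$. We may
therefore make any number of small changes to an input, and the errors do not
accumulate.

The first change adds copies of a frequent symbol. Put
$$P=n!,\qquad \delta=(2n|\Sigma|)^{-n},\qquad
T=\Bigl\lceil\bigl(32n^3P/(\delta\gamma)\bigr)^4\Bigr\rceil.$$

\begin{lemma}[Pumping Lemma]\label{lemma:pump}
If $x_a\ge T$ and $x_a\ge|x|/(2|\Sigma|)$, then $F(x+Pa)=F(x)$.
\end{lemma}

The second change replaces a few symbols by others. For every symbol
$\sigma$ and state $q$, fix a state $\phi_\sigma(q)$ with
$M_\sigma(q,\phi_\sigma(q))\ge1/n$. For an FSA, $\phi_\sigma$ is just the
transition function of $\sigma$.

\begin{defn}[Profile, covering]
The \emph{profile} of a multiset $v$ is the $Q\times Q$ matrix whose $(p,p')$
entry is $\sum_{\sigma:\,\phi_\sigma(p)=p'}v_\sigma$. For a multiset $R$ and
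transitions $e,e'$, let
$$h_R(e,e')=\sum_{\sigma}R_\sigma M_\sigma(e)M_\sigma(e').$$
We say that $R$ \emph{$H$-covers} the symbol $\sigma$ if
$h_R(e,e')\ge H\,M_\sigma(e)M_\sigma(e')$ for all $e,e'$.
\end{defn}

For an FSA, covering means that at any two states, at least $H$ tokens of $R$
act as $\sigma$ does. The symbol $\sigma$ need not occur in $R$. Adding
tokens to $R$ preserves covering.

\begin{lemma}[Exchange Lemma]\label{lemma:exchange}
Let $v,v'$ be nonempty multisets of size at most $K$ with the same profile,
and let $H\ge(12Kn^4/\gamma)^2$. If $R$ $H$-covers every symbol of $v+v'$,
then $F(R+v)=F(R+v')$.
\end{lemma}

Both proofs use the following estimate, which says that an automaton can
barely predict its next token. The \emph{history up to step $t$} is
$(y_1,q_1,\dotsc,y_t,q_t)$, and $\|X\|_2$ denotes $(\E X^2)^{1/2}$.

\begin{lemma}[Sampling Lemma]\label{lemma:sample}
Give each of the $m$ tokens a weight $b(y)\in[0,1]$, and let $h=\sum_y b(y)$.
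For $1\le t\le m$, let $\xi_t\in[0,1]$ be determined by the history up to step
$t-1$, and let $X_t\in[0,1]$ be determined by the history up to step $t$.
Suppose that the expectation of $X_t$, given $y_t$ and the history up to step
$t-1$, is $\xi_tb(y_t)$. Then
$$\Bigl\|\sum_t X_t-\frac hm\sum_t\xi_t\Bigr\|_2\le3\sqrt h.$$
\end{lemma}
\begin{proof}
Let $B_t$ be the average weight of the tokens still unread before step $t$.
Given the history up to step $t-1$, the token $y_t$ is uniform among them.
Hence the variables $X_t-\xi_tB_t$ are martingale differences. Each has second
moment at most $\E X_t^2\le\E X_t\le h/m$, so their sum has norm at most
$\sqrt h$.

Next, $B_t$ is the mean of a sample of $r=m-t+1$ weights drawn without
replacement. Its expectation is $h/m$ and its variance is at most
$\sum_yb(y)^2/(mr)\le h/(mr)$. Therefore
$$\Bigl\|\sum_t\xi_t\Bigl(B_t-\frac hm\Bigr)\Bigr\|_2
\le\sum_{r=1}^m\sqrt{\frac h{mr}}\le2\sqrt h.$$
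Adding the two bounds proves the lemma.
\end{proof}

\subsection{Pumping}
The idea is to insert a cycle labelled by copies of $a$ into the run.
Different runs offer cycles of different lengths. We therefore divide the
probability of an output among the states on these cycles, and pump each share
by its own cycle length.

\begin{proof}[Proof of Lemma~\ref{lemma:pump}]
Let $m=|x|$, $\phi=\phi_a$, $\theta=m^{3/4}$ and $\eta=n^2/(\delta m^{1/4})$.
Since $m\ge T$, we have $m\ge\theta\ge2P$ and $32nP\eta\le\gamma$. For
$0\le i\le P$, abbreviate $\E_{x+ia}$ and $\Pr_{x+ia}$ to $\E_i$ and $\Pr_i$,
and put $r_i=(x_a+i)/(m+i)$. Then $r_i\ge1/(2|\Sigma|)$, and consecutive
$r_i$ differ by at most $1/m$.

A \emph{$\phi$-step} is a step that reads $a$ and moves from a state $q$ to
$\phi(q)$. Let $N_{q,j}$ count the times $t\ge0$ at which $q_t=q$ and the next
$j$ steps exist and are $\phi$-steps. Thus $D_q:=N_{q,0}$ is the number of
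visits to $q$. Let
$$\kappa_{q,j}=\prod_{s=0}^{j-1}M_a\bigl(\phi^s(q),\phi^{s+1}(q)\bigr)\ge n^{-j}.$$
We first show that
\begin{equation}\label{eq:patterns}
\E_i\bigl|N_{q,j}-r_i^{\,j}\kappa_{q,j}D_q\bigr|\le6j\sqrt m\qquad(0\le j\le n).
\end{equation}
Let $J_t$ indicate that $t>j$, that $q_{t-1-j}=q$, and that the $j$ steps
preceding step $t$ are $\phi$-steps. Put $\mu=\kappa_{q,j+1}/\kappa_{q,j}$.
Apply Lemma~\ref{lemma:sample} with $b$ the indicator of the tokens carrying
$a$, with $\xi_t=\mu J_t$, and with $X_t=J_t$ if step $t$ is a $\phi$-step and
$X_t=0$ otherwise. Here $\sum_tX_t=N_{q,j+1}$, the sum $\sum_tJ_t$ is within
$1$ of $N_{q,j}$, and $h\le2m$. So
$$\E_i|N_{q,j+1}-r_i\mu N_{q,j}|\le3\sqrt{2m}+1\le6\sqrt m,$$
and \eqref{eq:patterns} follows by induction on $j$, since $r_i\mu\le1$.

Let $Z$ be the set of states on cycles of $\phi$, and let
$V=\sum_{q\in Z}D_q$. Any $n$ consecutive $\phi$-steps end in $Z$, so
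$V\ge\sum_{q\in Q}N_{q,n}$. Also
$\sum_{q\in Q}r_i^{\,n}\kappa_{q,n}D_q\ge\delta m$. By \eqref{eq:patterns} and
Markov's inequality,
\begin{equation}\label{eq:many}
\Pr\nolimits_i[V<\delta m/2]\le\frac{12n^2}{\delta\sqrt m}.
\end{equation}

Fix an output $o$ and let $g$ be its indicator. For $q\in Z$, define the
\emph{share} of $q$ by
$$U_q(i)=\E_i\Bigl[\frac{g\,D_q}{V+\theta-i}\Bigr].$$
By \eqref{eq:many}, the shares account for almost all of $\E_ig$:
\begin{equation}\label{eq:shares}
0\le\E_ig-\sum_{q\in Z}U_q(i)\le\E_i\Bigl[\frac\theta{V+\theta}\Bigr]
\le\frac{2\theta}{\delta m}+\frac{12n^2}{\delta\sqrt m}\le14\eta.
\end{equation}

Now let $q\in Z$ lie on a cycle of length $\ell$, and let $i+\ell\le P$.
Forget the identities of the tokens, so that each string with multiset $z$ has
probability $\prod_\sigma z_\sigma!/|z|!$ under $\Pr_z$. Take a string with
multiset $x+ia$, a run, and a time at which the run visits $q$. Insert $\ell$
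$\phi$-steps at that time. This is a bijection onto the triples consisting of
a string with multiset $x+(i+\ell)a$, a run, and a time counted by
$N_{q,\ell}$. It preserves the last state and increases $V$ by $\ell$. It
multiplies the probability of the string and run by
$$\lambda=r_{i+1}r_{i+2}\dotsb r_{i+\ell}\,\kappa_{q,\ell}\ge\delta.$$
Consequently
\begin{equation}\label{eq:insert}
\lambda U_q(i)=\E_{i+\ell}\Bigl[\frac{g\,N_{q,\ell}}{V+\theta-(i+\ell)}\Bigr].
\end{equation}
We have $|\lambda-r_{i+\ell}^{\,\ell}\kappa_{q,\ell}|\le n^2/m$ and
$D_q\le3m$, so \eqref{eq:patterns} gives
$$\E_{i+\ell}|N_{q,\ell}-\lambda D_q|\le6n\sqrt m+3n^2\le9n^2\sqrt m.$$
The denominator in \eqref{eq:insert} is at least $\theta/2$. It follows that
$$|U_q(i)-U_q(i+\ell)|\le\frac{18n^2\sqrt m}{\delta\theta}=18\eta.$$
Since $\ell$ divides $P$, we obtain $|U_q(0)-U_q(P)|\le18P\eta$. Summing over
$q\in Z$ and using \eqref{eq:shares} gives
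$|\E_0g-\E_Pg|\le18nP\eta+14\eta\le\gamma$. Now \eqref{eq:round} applies.
\end{proof}

\subsection{Exchanging}
Let $\pi_p$ be the fraction of the steps of the run that begin at state $p$,
so that $\sum_p\pi_p=1$. The next claim says that on runs which visit $p$
often, a covered symbol matters only through its action at $p$, although it
may well be read at another state. The proof is a switching argument of the
kind familiar from random graphs~\cite{McK81}.

\begin{claim}\label{claim:single}
Let $H>0$. Suppose that $R$ $H$-covers both $\sigma$ and $\sigma'$, and that
$\phi_\sigma(p)=\phi_{\sigma'}(p)$. Then for every function $g$ of the run
with values in $[0,1]$,
$$\bigl|\E_{R+\sigma}[g\pi_p]-\E_{R+\sigma'}[g\pi_p]\bigr|\le12n^3/\sqrt H.$$
\end{claim}
\begin{proof}
Let $f$ be the transition $(p,\phi_\sigma(p))$. Work with the experiment on
$R+\sigma$, and call the added token $*$. Let $I_e$ indicate that $*$ takes
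the transition $e$. Then $\sum_eI_e=1$ and $\E I_e\le M_\sigma(e)$. Define
$$S(e,e')=\sum_{y\ne*,\ y\text{ takes }e}M_y(e').$$
Apply Lemma~\ref{lemma:sample} with $b(*)=0$ and $b(y)=M_y(e)M_y(e')$
otherwise, with $\xi_t$ indicating $q_{t-1}=\src(e)$, and with $X_t$ the
contribution of $y_t$ to $S(e,e')$. This gives
\begin{equation}\label{eq:conc}
\bigl\|S(e,e')-h_R(e,e')\,\pi_{\src(e)}\bigr\|_2\le3\sqrt{h_R(e,e')}.
\end{equation}

For every transition $e$ we have the identity
\begin{equation}\label{eq:switch}
M_\sigma(f)\,\E[g\,I_e\,S(f,e)]=M_\sigma(e)\,\E[g\,I_f\,S(e,f)].
\end{equation}
To see this, expand the left side as a sum over outcomes and tokens $y\ne*$
such that $*$ takes $e$ and $y$ takes $f$. Exchange the positions of $*$ and
$y$ while keeping the run fixed. This is a bijection onto the terms of the
right side. By \eqref{eq:outcome}, corresponding terms are equal: each
contains the factors $M_\sigma(e)M_\sigma(f)M_y(e)M_y(f)$, and their other
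factors coincide.

Suppose $M_\sigma(e)>0$. Then $h:=h_R(e,f)=h_R(f,e)$ is at least
$HM_\sigma(e)M_\sigma(f)>0$. Divide \eqref{eq:switch} by $h$ and apply
\eqref{eq:conc} and the Cauchy--Schwarz inequality to each side. We get
\begin{multline*}
\bigl|M_\sigma(f)\,\E[gI_e\pi_p]-M_\sigma(e)\,\E[gI_f\pi_{\src(e)}]\bigr|\\
\le\frac{3M_\sigma(f)\sqrt{M_\sigma(e)}+3M_\sigma(e)\sqrt{M_\sigma(f)}}{\sqrt h}
\le\frac6{\sqrt H}.
\end{multline*}
If $M_\sigma(e)=0$, the left side is zero. Now sum over the $n^2$ transitions
$e$, using $\sum_eI_e=1$ and $\sum_eM_\sigma(e)\pi_{\src(e)}=1$, and divide by
$M_\sigma(f)\ge1/n$. The result is
$$\Bigl|\E[g\pi_p]-\frac{\E[gI_f]}{M_\sigma(f)}\Bigr|\le\frac{6n^3}{\sqrt H}.$$
By \eqref{eq:outcome}, the quotient $\E[gI_f]/M_\sigma(f)$ depends only on
$R$, $f$ and $g$. The same argument for $\sigma'$ therefore leads to the same
quotient, and the claim follows.
\end{proof}

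\begin{proof}[Proof of Lemma~\ref{lemma:exchange}]
Let $g$ be the indicator of an output, and fix a state $p$. As the profiles
agree in row $p$, we can pair the tokens of $v$ with those of $v'$ so that
paired symbols $\sigma,\sigma'$ satisfy $\phi_\sigma(p)=\phi_{\sigma'}(p)$.
Change $R+v$ into $R+v'$ one pair at a time. The unchanged tokens always
include $R$, so Claim~\ref{claim:single} applies to each change, and
$$\bigl|\E_{R+v}[g\pi_p]-\E_{R+v'}[g\pi_p]\bigr|\le12Kn^3/\sqrt H.$$
The pairing depends on $p$, but the two ends do not. Summing over $p$ gives
$|\E_{R+v}g-\E_{R+v'}g|\le12Kn^4/\sqrt H\le\gamma$, and \eqref{eq:round}
applies.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
Call two nonempty multisets \emph{equivalent}, written $u\equiv u'$, if
$F(u+z)=F(u'+z)$ for every multiset $z$, including the empty one. We show that
every class has a representative with a short description. First we bound the
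multiplicities.

\begin{claim}\label{claim:mult}
If $u_a\ge T+P$, then $u\equiv u-Pa$.
\end{claim}
\begin{proof}
For a nonempty multiset $x$, obtain $\bar x$ by subtracting $P$ from each
coordinate as many times as needed to bring it below $T+P$. We show that
$F(x)=F(\bar x)$ by induction on $|x|$. If $x\ne\bar x$, let $\sigma$ be a most
frequent symbol of $x$ and put $x'=x-P\sigma$. Then $x'_\sigma\ge T\ge P$, and
so $x'_\sigma\ge x_\sigma/2\ge|x'|/(2|\Sigma|)$. Lemma~\ref{lemma:pump} gives
$F(x)=F(x')$, and $\overline{x'}=\bar x$ completes the induction. The claim
follows because $\overline{u+z}=\overline{u-Pa+z}$ for every $z$.
\end{proof}

Next we bound the number of distinct symbols. Let $K$ be the least positive
integer with $2^K>(K+1)^{n^2}$, so that $K=O(n^2\log 2n)$, and put
$$H=\bigl\lceil(12Kn^4/\gamma)^2\bigr\rceil,\qquad s=n^4(H+K)+K.$$
Fix an order on $\Sigma$ and compare vectors lexicographically. The pigeonhole
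step below is the one used by Eisenbrand and Shmonin~\cite{ES06} for integer
cones.

\begin{claim}\label{claim:support}
If $u$ contains at least $s$ distinct symbols, then it is equivalent to a
lexicographically smaller multiset of the same size.
\end{claim}
\begin{proof}
Call a symbol $\sigma$ of $u$ \emph{exposed} if
$M_\sigma(e)M_\sigma(e')>h_u(e,e')/(H+K)$ for some transitions $e,e'$. Each of
the $n^4$ pairs $(e,e')$ exposes fewer than $H+K$ symbols. So $u$ contains a
set $W$ of $K$ distinct symbols that are not exposed. Remove one copy of each.
For all $\sigma\in W$ and all $e,e'$,
$$h_{u-W}(e,e')\ge\frac H{H+K}\,h_u(e,e')\ge H\,M_\sigma(e)M_\sigma(e').$$
Thus $u-W$ $H$-covers every symbol of $W$.

The $2^K$ subsets of $W$ have at most $(K+1)^{n^2}$ profiles, so two distinct
subsets have the same profile. Deleting their intersection leaves disjoint
sets $v,v'$ with the same profile. They have equal size, so both are nonempty.
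For any $z$, the multiset $R=u-v+z$ contains $u-W$, and
Lemma~\ref{lemma:exchange} gives $F(u+z)=F(u-v+v'+z)$. Hence
$u\equiv u+(v'-v)$, and in the same way $u\equiv u-(v'-v)$. One of these two
multisets is lexicographically smaller than $u$.
\end{proof}

\subsection{The Construction}
In each equivalence class, choose the lexicographically first member of
minimum size. By Claims~\ref{claim:mult} and~\ref{claim:support}, it has fewer
than $s$ distinct symbols, each occurring fewer than $T+P$ times. The number
of classes is therefore at most
\begin{equation}\label{eq:count}
\min\bigl\{(T+P)^{|\Sigma|},\ (|\Sigma|(T+P))^s\bigr\}.
\end{equation}
As in~\cite{Pri10}, we combine states by combining their representatives. Let
$Q'$ be the set of classes, and define
$$\alpha(\sigma)=[\sigma],\qquad c([u],[v])=[u+v],\qquad\beta'([u])=F(u).$$
These are well defined, since $u\equiv u'$ and $v\equiv v'$ imply
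$u+v\equiv u'+v\equiv u'+v'$. Every bracketing of every ordering of $x$
evaluates to $[x]$, so this is a DCA that computes $F$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\log(T+P)=O(n\log(2n|\Sigma|/\gamma))$, so the first term of
\eqref{eq:count} is $(2n|\Sigma|/\gamma)^{O(n|\Sigma|)}$.

To remove the dependence on $\Sigma$, say that $\sigma$ and $\sigma'$ have the
same \emph{type} if
$\lfloor nM_\sigma(e)/\gamma\rfloor=\lfloor nM_{\sigma'}(e)/\gamma\rfloor$ for
all $e$. Corresponding rows of their matrices are then within $\gamma$ in
$\ell_1$ distance. Changing the symbol of one token from $\sigma$ to $\sigma'$
changes each output probability by at most $\gamma$, as we see by conditioning
on the order and on the state at which that token is read. By
\eqref{eq:round}, the change preserves $F$. We may thus restrict $\A$ to one
symbol of each type, build the DCA for the restriction, and extend $\alpha$ to
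be constant on types.

So we may assume $|\Sigma|\le(n/\gamma+1)^{n^2}$. Then
$\log(|\Sigma|(T+P))=O(n^3\log(2n/\gamma))$, while
$s=O(n^{16}\gamma^{-2}\log^2 2n)$. The logarithm of the second term of
\eqref{eq:count} is therefore
$O(n^{19}\gamma^{-2}\log^3(2n/\gamma))=O(n^{20}/\gamma^3)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
In the example of the introduction, the automaton keeps the address in its
state, so $n$ states give at most $n$ addresses. To reach nearly $n^2$
addresses, we repeat the address so often that it is likely to appear on both
sides of the relevant data symbol. The automaton takes half of the address
from the left and checks the other half on the right. It must also verify that
the address really is this frequent, using very few states.

Let $k$ be large. The alphabet has four \emph{kinds} of symbol: the
\emph{coin} $0$, the coin $1$, the \emph{queries} $(i,j)\in[k]^2$, and the
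\emph{tables} $\tau:[k]\to\{0,1,\dotsc,k\}$. Define $F(x)=1$ if the following
conditions hold, and $F(x)=0$ otherwise:
\begin{enumerate}
\item[(i)] the numbers of tokens of the four kinds are $k^3$, $k^3$, $k^2$ and
$k$, respectively;
\item[(ii)] all query tokens carry the same symbol $(i,j)$;
\item[(iii)] some table $\tau$ in $x$ has $\tau(i)=j$.
\end{enumerate}

\begin{claim}\label{claim:hard}
Every DCA that computes $F$ has at least $2^{k^2}$ states.
\end{claim}
\begin{proof}
For $G\subseteq[k]^2$, let $w_G$ be the string $\tau_1\dotsb\tau_k$, where
$\tau_j(i)=j$ if $(i,j)\in G$ and $\tau_j(i)=0$ otherwise. Let $z_{ij}$ be a
string of $k^3$ copies of each coin and $k^2$ copies of $(i,j)$. Then $F$ is
$1$ on $w_Gz_{ij}$ exactly when $(i,j)\in G$. If $\chi(w_G)$ and
$\chi(w_{G'})$ intersect, then so do $\chi(w_Gz_{ij})$ and
$\chi(w_{G'}z_{ij})$ for all $i,j$, which forces $G=G'$. The $2^{k^2}$
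nonempty sets $\chi(w_G)$ are therefore disjoint.
\end{proof}

The automaton below uses two known devices. Counting modulo a random prime,
with a separate test for very long inputs, goes back to
Freivalds~\cite{Fre82}. Extracting a uniform number from the arrangement of a
string of known composition is the method of von Neumann and
Elias~\cite{Eli72}.

\begin{claim}\label{claim:easy}
There is an FSA with $k(\log k)^{O(1)}$ states whose output on a random
ordering of $x$ is $F(x)$ with probability $1-o(1)$ as $k\to\infty$, uniformly
over all nonempty $x$.
\end{claim}
\begin{proof}
Let $\Lambda=\lceil4\log k\rceil$ and $L=\lceil\log\log k\rceil$. The FSA runs
the following tests together, and outputs $1$ exactly when all of them pass.
\begin{description}
\item[Length.] Fail if $\Lambda$ consecutive tokens are of the same kind.
\item[Seed.] Fail unless the input begins with $4L$ coins, including at least
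$L$ of each coin. Store this binary string. If it is the $t$th in
lexicographic order among the strings of length $4L$ with the same number of
ones, let $p$ be the $t$th prime.
\item[Count.] Check the four counts in (i) modulo $p$, using the stored string
to initialize the counters. Also check that $ik+j$ has the same residue modulo
$p$ for all queries $(i,j)$ that are read.
\item[Match.] Ignoring coins, look for three consecutive tokens $(i,j)$,
$\tau$, $(i',j')$ with $\tau(i)=j'$. Pass if they are found.
\end{description}
Since $2^{4L}\le16\log^4k$, the prime $p$ is $O(\log^5k)$, and the first three
tests together use $(\log k)^{O(1)}$ states. The match test remembers $i$
after a query and $\tau(i)$ after a table that follows it, so it uses $O(k)$
states. This gives the stated size. To bound the error, let $m=|x|$ and
consider four cases.

Suppose $F(x)=1$. No kind makes up more than half of $x$, so the length test
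fails with probability at most $4m2^{-\Lambda}=O(1/k)$. The first $4L$ tokens
are coins with probability $1-O(L/k)$. Given that they are, the number of ones
among them has mean $2L$ and variance at most $L$, so by Chebyshev's
inequality the seed test fails with probability at most $1/L$. The count test
passes for every $p$. Finally, fix a table token that satisfies (iii). Among
the $k^2+k$ tokens other than coins, it has a query on each side with
probability at least $1-2k/(k^2+k)$, and then the match test passes.

Suppose $m\ge k^{13}$, so that $F(x)=0$. Some kind has at least $m/4$ tokens.
Each of the first $\lfloor m/8\rfloor$ tokens is of that kind with conditional
probability at least $1/8$, whatever came before. Divide these positions into
blocks of length $\Lambda$. Each block makes the length test fail with
conditional probability at least $8^{-\Lambda}\ge k^{-12}/8$. The test thus
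passes with probability at most
$$\exp\bigl(-\lfloor m/(8\Lambda)\rfloor\,k^{-12}/8\bigr)=\exp(-\Omega(k/\log k)).$$

Suppose $m<k^{13}$ and (i) or (ii) fails. Then there is a nonzero integer,
depending only on $x$ and smaller than $k^{13}$ in absolute value, that $p$
must divide for the count test to pass. It has at most $13\log k$ prime
divisors. Condition on the seed test passing and on the number of ones in the
stored string. All arrangements of that string are equally likely, so $p$ is
uniform among at least $\binom{4L}{L}\ge4^L\ge\log^2k$ primes. The FSA outputs
$1$ with probability at most $13/\log k$.

In the remaining case (i) and (ii) hold but (iii) fails, and the match test
never passes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $k$, the FSA of Claim~\ref{claim:easy} has margin
$\frac12-\varepsilon$ and consensus $F$. It has at most $n$ states when
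$k=\lfloor n/(\log n)^C\rfloor$ for a suitable absolute constant $C$.
Claim~\ref{claim:hard} now gives the first statement.

For the second, keep only the two coins, and drop the match test and the
checks on queries and tables. The same analysis gives an FSA with
$(\log k)^{O(1)}$ states and margin $\frac12-\varepsilon$ whose consensus is
$1$ exactly when each coin occurs $k^3$ times. For a DCA computing this
function, the sets $\chi(0^j)$ with $1\le j\le k^3$ are disjoint, as in
Claim~\ref{claim:hard}. We may take $k=2^{n^{\Omega(1)}}$.
\end{proof}

\section{Extensions}\label{sec:ideas}
First, Theorem~\ref{thm:main} needs a uniform margin, and needs it on every
input. Over $\{a,b\}$, consider the FSA that outputs its first symbol when the
length is odd, and outputs $a$ when the length is even. Every input has an
output of probability greater than $\frac12$. On odd lengths that output is
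the majority symbol, which no FSA computes. Similarly, if we are promised that
one symbol makes up at least two thirds of the input, the first symbol
identifies it with probability at least $\frac23$. No FSA does so in every
order, as we see by pumping the first block of $a^jb^{2j}$.

Second, the method applies when the memory may grow with the input. The proof
that $F(x)=F(\bar x)$ in Claim~\ref{claim:mult} uses the margin only on
multisets of size at most $|x|$. So if an $n$-state PFA has margin $\gamma$ on
the nonempty inputs of length at most $m$, then on those inputs its consensus
agrees with an FSA that keeps track of $\bar x$. For fixed $\Sigma$ and
$\gamma$, this FSA has $2^{O(n\log 2n)}$ states. Karp~\cite{Kar67} proved that
for every nonregular language there are infinitely many $m$ such that any FSA
agreeing with it up to length $m$ has at least $m/2$ states. Hence recognizing
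a nonregular permutation-closed language with bounded error, in random order
and on all lengths up to $m$, takes at least $(1-o(1))\log\log m$ bits of
memory for infinitely many $m$.

Finally, the exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} do not
match, and we have made no effort to optimize the exponent $20$. The Exchange
Lemma shows that a small group of covered symbols matters only through the
$n^2$ entries of its profile. This suggests asking whether, for a fixed margin,
$2^{n^{2+o(1)}}$ states always suffice. We also do not know how small the error
probability must be, as a function of $n$, to guarantee a DCA of polynomial
size for a deterministic automaton.

\end{document}
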